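# Sharp Thresholds for the Uniqueness of Strategic Values in Multi-Player Stochastic Games with Side Payments

Claude

*Autonomous unpublished manuscript*

## Abstract

A Coco-S value of a discounted stochastic game with transferable utility is a fixed point of the operator that applies the Harsanyi–Shapley value at every state. Chen, Richley, Perez-Lavin, Syal, Kia and Kuhnle proved that this value is unique for two players and for three players with two states, and conjectured that it is always unique. We disprove the conjecture and determine exactly when uniqueness is guaranteed.

For $n$ players and $m$ states we give a finite formula for a number $\gamma^*(n,m)$ such that all games with discount factor $\gamma$ have a unique value if and only if $\gamma<\gamma^*(n,m)$. Uniqueness holds at every discount factor precisely when $n=2$, $m\le2$, or $n=m=3$. For three players the threshold is $3/(2+\sqrt2)$ with four states, $6/(5+\sqrt5)$ with five, and $3/4$ with six or more. In general it has order $\min\{n,\log m\}^{-1/2}$, and with unrestricted state spaces it is asymptotic to $\sqrt{\pi/(2n)}$. Above the threshold, multiple values occur on an open set of games, and no continuous rule selects among them.

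## 1 Introduction

Players who can transfer utility have reason to maximize their total payoff, provided they can agree on its division. In a one-shot game, the Harsanyi–Shapley (HS) value proposes a division based on what each coalition can enforce against the remaining players [4, 7]. In a stochastic game, today's threats depend on how payoffs will be divided tomorrow. Chen et al. [3] therefore apply the HS value at each state to rewards plus discounted continuation values, and call a self-consistent solution a *Coco-S value*.

Such a solution always exists. Its use depends on its being unique, since the side payments of [3] are computed from it and their Markov Consistency axiom characterizes it only when there is one solution. The uniqueness theorem of [3, Theorem 3.2] covers two-player games, three-player games with two states, and games satisfying a spectral condition on the Jacobian. On the evidence of more than 2,500 random games, the authors conjecture that the spectral condition, and with it uniqueness, holds for every finite game.

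This paper settles the question for all numbers of players, numbers of states and discount factors. Each division of the players into two camps moves the state according to its own stochastic matrix. We show that these matrices can be prescribed independently, even when only one player has a choice. Uniqueness then becomes a finite eigenvalue problem, which we analyze geometrically.

### 1.1 Contributions

1. **An exact threshold.** We identify $\gamma^*(n,m)$ as the reciprocal of the largest real eigenvalue in an explicit finite family of linear maps. Uniqueness holds below it, fails at it whenever it is less than $1$, and fails robustly above it (Theorem 3.1).

2. **All sizes with unconditional uniqueness.** We extend the theorem of [3] to two-state games with any number of players and to three-player, three-state games. No further size can be added (Theorem 3.2).

3. **Evaluation of the threshold.** We give closed forms for three players (Theorem 3.3). For $m\ge2^n-2$ we reduce the threshold to one matrix of order $n-1$, and we find its order of magnitude uniformly in $n$ and $m$ (Theorem 3.4).

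4. **Consequences for axioms and algorithms.** From the threshold on, Markov Consistency is incompatible with continuity in the rewards (Corollary 3.5). We also find the exact range of discount factors in which the Coco-S operator is a contraction for all $n$-player games (Theorem 4.1).

### 1.2 Related Work

**From the HS value to Coco-S.** The HS value goes back to Harsanyi [4] and was axiomatized by Kohlberg and Neyman [7]. For two players it is the Coco value of Kalai and Kalai [6], which Sodomka et al. [10] extended to stochastic games. In that case the equations separate into a cooperative problem and a zero-sum problem, both contractions by Shapley's argument [9].

**The spectral conjecture.** The closest work is [3], and we know of no later extension of its uniqueness theorem. Our maps $M_Q$ have the form of its normalized Jacobians, restricted to allocations that sum to zero. Its appendix reports $0/1$ matrices on four or more states with spectral radius about $1.14$, but regards them as not arising from games. Our realization lemma removes this distinction. The reported figure agrees with our exact three-player, four-state constant $(2+\sqrt2)/3$.

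**Tools from other areas.** Identity (3) below is a form of the Shapley orthogonality identity of [3]. Its weights are those in the least-squares description of the Shapley value by Charnes et al. [2]. Reducing the nonsingularity of a matrix family to finitely many vertices is a standard device of interval linear algebra; see Poljak and Rohn [8]. Perron roots of matrices of absolute inner products, such as our $\lambda_n$, also occur in the theory of projection constants; see Basso [1].

**Organization.** Section 2 fixes notation. Section 3 states the uniqueness results and gives a counterexample that can be checked by hand. Section 4 treats value iteration, and Section 5 concludes. Appendices A–C contain the proofs of Theorems 3.1–3.4.

## 2 Problem Setting and Preliminaries

### 2.1 Stochastic Games

A stochastic game has players $N=\{1,\dots,n\}$ with $n\ge2$, a set $X$ of $m$ states, and finite action sets. It has transition probabilities $P(x,\mathbf a,y)$, rewards $R_i(x,\mathbf a,y)$, and a discount factor $\gamma\in[0,1)$. We write $\mathbb G(n,m,\gamma)$ for the class of these games.

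The Euclidean norm is $|\cdot|$. The indicator vector of $I\subseteq N$ is $\mathbf 1_I$, and we put $\mathbf 1=\mathbf 1_N$, $e_i=\mathbf 1_{\{i\}}$ and $\bar I=N\setminus I$. Let
$$\mathbb R^n_0=\Big\{v\in\mathbb R^n:\sum_i v_i=0\Big\},\qquad \mathcal D=(\mathbb R^n_0)^X .$$

### 2.2 Normal-Form Games and the HS Value

Let $H$ be a normal-form game with payoffs $U_i$. The *threat power* $d(I)$ is the mixed value of the two-player zero-sum game in which $I$ maximizes, and $\bar I$ minimizes, the payoff $\sum_{i\in I}U_i-\sum_{j\notin I}U_j$. Thus $d(N)=\max_{\mathbf a}\sum_iU_i(\mathbf a)$ and $d(\bar I)=-d(I)$. The HS value is
$$\mathrm{HS}(H)=\sum_{I\ne\emptyset}c_{n,|I|}\,d(I)\,\mathbf 1_I,\qquad c_{n,k}=\frac{(k-1)!\,(n-k)!}{n!}.$$

A *split* is an unordered pair $\{I,\bar I\}$ of nonempty coalitions. Let $\mathcal S$ contain one side of each split. Unless stated otherwise, this is the side containing player 1. For $|I|=k$ with $0<k<n$, put
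$$u_I=\mathbf 1_I-\frac kn\mathbf 1,\qquad w_I=\frac{2\,(k-1)!\,(n-k-1)!}{(n-1)!}.$$
Then $u_{\bar I}=-u_I$, $w_{\bar I}=w_I$ and $|u_I|^2=k(n-k)/n$. Since $c_{n,k}\mathbf 1_I-c_{n,n-k}\mathbf 1_{\bar I}=\frac12w_Iu_I$, we have
$$\mathrm{HS}(H)=\frac{d(N)}n\mathbf 1+\frac12\sum_{I\in\mathcal S}w_I\,d(I)\,u_I. \tag{1}$$

Let $I_k$ be a uniformly random $k$-subset of $N$. If $f(I)=f(\bar I)$ for all $I$, and $v\in\mathbb R^n_0$, then
$$\sum_{I\in\mathcal S}w_If(I)=\sum_{k=1}^{n-1}\frac{n}{k(n-k)}\,\mathbb Ef(I_k),\qquad
\mathbb E\langle u_{I_k},v\rangle^2=\frac{k(n-k)}{n(n-1)}|v|^2. \tag{2}$$
The first identity follows by counting. The second follows by expanding the square and using $\sum_{i\ne j}v_iv_j=-|v|^2$. Together they give $\sum_Iw_I\langle u_I,v\rangle^2=|v|^2$, so by polarization
$$\sum_{I\in\mathcal S}w_I\langle u_I,v\rangle u_I=v\qquad(v\in\mathbb R^n_0). \tag{3}$$

### 2.3 The Coco-S Bellman Equation

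For $V:X\to\mathbb R^n$, let $H_x(V)$ be the normal-form game with payoffs
$$U_i(\mathbf a)=\sum_yP(x,\mathbf a,y)\big[R_i(x,\mathbf a,y)+\gamma V_i(y)\big].$$

**Definition 1** (Coco-S values [3]). The Coco-S operator is $[\tilde TV](x)=\mathrm{HS}(H_x(V))$. A *Coco-S value* is a fixed point of $\tilde T$.

By (1), $\tilde T$ acts on the total $S(x)=\sum_iV_i(x)$ as the Bellman operator of the decision process with reward $\sum_iR_i$. That operator is a $\gamma$-contraction in the sup norm. Its fixed point $S^*$ depends continuously on the rewards and transitions. The Coco-S values are therefore the functions $D+S^*\mathbf 1/n$, where $D$ is a fixed point of the continuous map
$$\Phi:\mathcal D\to\mathcal D,\qquad \Phi(D)=\tilde T(D+S^*\mathbf 1/n)-S^*\mathbf 1/n .$$

## 3 Uniqueness of Strategic Values in Stochastic Games

### 3.1 The Exact Threshold

**Definition 2** (Profiles and the threshold). A *profile* is a family $Q=(Q_I)_{I\in\mathcal S}$ of row-stochastic $m\times m$ matrices. It is *deterministic* if all entries are $0$ or $1$. Define $M_Q:\mathcal D\to\mathcal D$ by
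$$[M_QD](x)=\sum_{I\in\mathcal S}w_I\sum_yQ_I(x,y)\,\langle u_I,D(y)\rangle\,u_I .$$
Let $\Lambda(n,m)$ be the largest real eigenvalue of any $M_Q$ with $Q$ deterministic, and put $\gamma^*(n,m)=1/\Lambda(n,m)$.

The definition does not depend on which side represents a split. By (3), every $M_Q$ fixes the constant functions, so $\Lambda(n,m)\ge1$.

**Theorem 3.1** (Exact uniqueness threshold). *Let $n\ge2$, $m\ge1$ and $\gamma\in[0,1)$.*

*(i) If $\gamma<\gamma^*(n,m)$, every game in $\mathbb G(n,m,\gamma)$ has exactly one Coco-S value.*

*(ii) If $\gamma=\gamma^*(n,m)$, some game in $\mathbb G(n,m,\gamma)$ has a nondegenerate segment of Coco-S values.*

*(iii) If $\gamma>\gamma^*(n,m)$, some game in $\mathbb G(n,m,\gamma)$ has at least two Coco-S values. This remains true after every sufficiently small perturbation of its rewards and transitions.*

*The games in (ii) and (iii) can be chosen with deterministic transitions, rewards summing to zero, and only one player who has more than one action.*

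The proof is in Appendix A. It uses no smoothness or piecewise affine structure of $\tilde T$ in a general game.

**Example 1** (Three players, $\gamma=3/4$). The six states are the pairs $(i,\varepsilon)\in\{1,2,3\}\times\{\pm1\}$. Only player 1 acts. At every state, her actions $1,2,3$ give the reward vectors
$$(6,-3,-3),\qquad(3,-6,3),\qquad(3,3,-6).$$
From $(i,\varepsilon)$, action $a$ leads to $(a,\varepsilon)$ if $a=i$, and to $(a,-\varepsilon)$ otherwise. For every $s\in[-1,1]$,
$$V^s(i,\varepsilon)=(32,-16,-16)+s\varepsilon(3e_i-\mathbf 1)$$
is a Coco-S value.

To check this, let $t=(\max_aU_1,\min_aU_2,\min_aU_3)$. The payoffs sum to zero, so $d(\{j\})=2t_j$. By (1), the HS value is $t$ with its mean subtracted from each coordinate. Action $j$ attains $t_j$, because its margin in the reward is at least $3$ and the continuation terms differ by at most $9/4$. Hence at $(i,\varepsilon)$,
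$$t=(30,-18,-18)+\tfrac32s\varepsilon(2e_i-\mathbf 1).$$
Subtracting the mean gives $V^s(i,\varepsilon)$.

### 3.2 Few Players or Few States

**Theorem 3.2** (Unconditional uniqueness). *All $n$-player, $m$-state games have a unique Coco-S value at every $\gamma\in[0,1)$ if and only if*
$$n=2,\qquad\text{or}\qquad m\le2,\qquad\text{or}\qquad n=m=3 .$$

**Theorem 3.3** (Three players). *The three-player thresholds are as follows.*

| $m$ | $1,2,3$ | $4$ | $5$ | $\ge6$ |
|---|---|---|---|---|
| $\gamma^*(3,m)$ | $1$ | $\dfrac3{2+\sqrt2}\approx0.879$ | $\dfrac6{5+\sqrt5}\approx0.829$ | $\dfrac34$ |

Both theorems are proved in Appendix B. There we recast $\Lambda(n,m)$ as a problem about choosing $m$ points in a zonotope, which for three players is a hexagon.

### 3.3 Many Players and Many States

For $1\le j,k\le n-1$, let $Y_{jk}=|I_k\cap\{1,\dots,j\}|$, a hypergeometric variable. Put
$$C_n(j,k)=\frac{\mathbb E\,|Y_{jk}-jk/n|}{\sqrt{\operatorname{Var}Y_{jk}}}.$$
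The matrix $C_n$ is symmetric, with entries in $(0,1]$. Let $\lambda_n$ be the largest eigenvalue of $C_n/\sqrt{n-1}$.

**Theorem 3.4** (Size of the threshold).

*(i) We have $\gamma^*(n,m)\ge1/\lambda_n\ge1/\sqrt{n-1}$ for all $m$, and $\gamma^*(n,m)=1/\lambda_n$ for $m\ge2^n-2$.*

*(ii) We have $1/\lambda_3=3/4$ and $1/\lambda_4=\sqrt7-2$. As $n\to\infty$, $1/\lambda_n\sim\sqrt{\pi/(2n)}$.*

*(iii) There are absolute constants $c,c'>0$ such that, for all $n,m\ge2$,*
$$\frac{c}{\sqrt{\min\{n,\ln m\}}}\le\gamma^*(n,m)\le\frac{c'}{\sqrt{\min\{n,\ln m\}}}.$$

The proof is in Appendix C. In particular, no positive discount factor guarantees uniqueness for all finite games.

### 3.4 Implications for Markov Consistency

A rule is Markov consistent with respect to HS, in the sense of [3], if it assigns a Coco-S value to each game. By Theorem 3.1, this axiom determines the rule on $\mathbb G(n,m,\gamma)$ exactly when $\gamma<\gamma^*(n,m)$. Outside that range, every way of choosing among the values is discontinuous.

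**Corollary 3.5** (No continuous selection). *If $\gamma^*(n,m)\le\gamma<1$, no Markov consistent rule on $\mathbb G(n,m,\gamma)$ is continuous in the rewards.*

*Proof.* Take a game with two Coco-S values, so that $F=\mathrm{id}-\Phi$ is not injective. For $b\in\mathcal D$, add $b(x)$ to every reward vector at state $x$. This leaves $S^*$ unchanged, and by (1) and (3) it replaces $\Phi$ by $\Phi+b$. A continuous rule would thus give a continuous map $\sigma:\mathcal D\to\mathcal D$ with $F(\sigma(b))=b$.

The map $\sigma$ is injective, so its image is open by invariance of domain. The image equals $\{D:\sigma(F(D))=D\}$, so it is also closed. Hence $\sigma$ is onto and $F$ is injective, a contradiction. ∎

## 4 Computation via Value Iteration

When the number of states is unrestricted, the threshold for uniqueness is also the threshold for contraction.

**Theorem 4.1** (Contraction). *Let $n\ge3$ and $L=\min\{\lambda_n,\ \pi\sqrt{2\ln(2em)}\}$. There is a norm, depending only on $n$ and $m$, in which $\tilde T$ is $\gamma L$-Lipschitz for every game in $\mathbb G(n,m,\gamma)$. If $\gamma L<1$, value iteration therefore converges geometrically from every starting point.*

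*Proof.* Theorems 3.2 and 3.4(i) give $\lambda_n>1$, so $L>1$. By Lemmas C.1 and C.2, there is a norm $\|\cdot\|$ on $\mathbb R^n_0$ such that every $M_Q$ has operator norm at most $L$ for $\|D\|=\max_x\|D(x)\|$. Let $\kappa=\frac12\sum_Iw_I\|u_I\|$. Write $V=D+S\mathbf 1/n$ with $D\in\mathcal D$, and define
$$\|V\|_*=\|D\|+\frac{\kappa}{L-1}\|S\|_\infty .$$

Changing $D$ by $\Delta D$ changes $\tilde TV$ by $\gamma M_Q\Delta D$ for some $Q$ (Lemma A.1). This has norm at most $\gamma L\|\Delta D\|$.

Changing $S$ by $\Delta S$ changes every threat power, including $d(N)$, by at most $\gamma\|\Delta S\|_\infty$. By (1), the resulting change in $\tilde TV$ has norm at most
$$\gamma\Big(\kappa+\frac\kappa{L-1}\Big)\|\Delta S\|_\infty=\gamma L\,\frac\kappa{L-1}\|\Delta S\|_\infty .$$
Adding the two bounds proves the claim. ∎

For $\gamma\ge1/\lambda_n$ and $m\ge2^n-2$, some game has two fixed points, so its operator is not a contraction in any metric.

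## 5 Conclusion and Future Work

The Coco-S equation determines a single value throughout $\mathbb G(n,m,\gamma)$ exactly when $\gamma<\gamma^*(n,m)$. Apart from the sizes listed in Theorem 3.2, sufficiently patient players can face several self-consistent divisions of the same total payoff.

Two finer questions remain. For $n\ge4$ and $3\le m<2^n-2$, we have a finite formula for the threshold and its order of magnitude, but no closed form. We also have not determined when value iteration converges in the range $1/L\le\gamma<\gamma^*(n,m)$.

## Appendix A. The Exact Threshold

Throughout this appendix, $\Lambda=\Lambda(n,m)$.

### A.1 Differences of the Coco-S Operator

**Lemma A.1** (Exact linearization). *If $V-V'=D\in\mathcal D$, then $\tilde TV-\tilde TV'=\gamma M_QD$ for some profile $Q$.*

*Proof.* The games $H_x(V)$ and $H_x(V')$ have the same $d(N)$. For $I\in\mathcal S$, their zero-sum payoffs at $\mathbf a$ differ by $2\gamma\sum_yP(x,\mathbf a,y)\langle u_I,D(y)\rangle$. The value of a matrix game is monotone and commutes with adding constants. The difference of the two threat powers therefore lies between $2\gamma\min_y\langle u_I,D(y)\rangle$ and $2\gamma\max_y\langle u_I,D(y)\rangle$. So it equals $2\gamma\sum_yQ_I(x,y)\langle u_I,D(y)\rangle$ for some probability vector $Q_I(x,\cdot)$. Now apply (1). ∎

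### A.2 Eigenvalue Structure

Since $M_Q$ fixes constants, an eigenvector with eigenvalue other than $1$ is nonconstant. Also, if $D$ is nonconstant, $c$ is constant and $\lambda\ne1$, then
$$M_QD=\lambda D+c\quad\Longrightarrow\quad\lambda\text{ is an eigenvalue of }M_Q, \tag{4}$$
with eigenvector $D+c/(\lambda-1)$.

Let $\chi_Q(\lambda)=\det(\lambda\,\mathrm{id}-M_Q)$. A row $Q_I(x,\cdot)$ enters $M_Q$ linearly, through a map whose range lies in one fixed line. That line is spanned by the function equal to $u_I$ at $x$ and to $0$ elsewhere. Hence $\chi_Q(\lambda)$ is affine in each row separately, and
$$\chi_Q(\lambda)=\sum_{Q'\text{ deterministic}}p_Q(Q')\,\chi_{Q'}(\lambda). \tag{5}$$
Here $p_Q$ is the law of the deterministic profile obtained by drawing one state independently from each row of $Q$.

**Lemma A.2** (Sign of the determinant).

*(a) No $M_Q$, deterministic or not, has a real eigenvalue greater than $\Lambda$.*

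*(b) If $1<\lambda<\Lambda$, then $\chi_Q(\lambda)<0$ for some deterministic $Q$.*

*Proof.* (a) For deterministic $Q'$, the monic polynomial $\chi_{Q'}$ has no real root above $\Lambda$, so it is positive there. By (5), the same holds for every $\chi_Q$.

(b) Let $M_{Q^0}D=\Lambda D$ with $D\ne0$, and put $\theta=\lambda/\Lambda$. Define
$$Q^1_I(x,y)=\theta Q^0_I(x,y)+(1-\theta)/m .$$
Then $M_{Q^1}D-\lambda D$ is constant, so $\chi_{Q^1}(\lambda)=0$ by (4). All weights $p_{Q^1}(Q')$ are positive. The profile of identity matrices has determinant $(\lambda-1)^{(n-1)m}>0$. Some other term of (5) must therefore be negative. ∎

### A.3 Every Profile Comes from a Game

**Lemma A.3** (Realization). *For every profile $Q$ and every $\gamma\in[0,1)$, there is a game $G_Q\in\mathbb G(n,m,\gamma)$ in which $\Phi(D)=\gamma M_QD$ for all $D$ near $0$. Its rewards sum to zero, and only player 1 has a choice. Its transitions are deterministic if $Q$ is.*

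*Proof.* Give player 1 the action set $\mathcal S$, and give every other player one action. At state $x$, action $J$ has transition probabilities $Q_J(x,\cdot)$ and reward vector
$$r_J=\frac{u_J}{|u_J|}-b,\qquad\text{where } b=\sum_{I\in\mathcal S}w_I|u_I|\,u_I .$$
The rewards sum to zero, so $S^*=0$. Every $I\in\mathcal S$ contains player 1. Thus, for $D\in\mathcal D$, the game $H_x(D)$ has $d(N)=0$ and
$$d(I)=2\max_{J\in\mathcal S}\Big\langle u_I,\ r_J+\gamma\sum_yQ_J(x,y)D(y)\Big\rangle .$$

The unit vectors $u_J/|u_J|$ are distinct, since their positive coordinates identify $J$. By Cauchy–Schwarz, $J=I$ is the unique maximizer at $D=0$, and hence also near $0$. There (1) gives
$$\Phi(D)(x)=\sum_Iw_I\big(|u_I|-\langle u_I,b\rangle\big)u_I+\gamma[M_QD](x).$$
By (3), the sum equals $b-b=0$. ∎

**Remark 1** (The spectral condition). The spectral condition of [3] requires all eigenvalues of the Jacobian of $\tilde T$ to have modulus at most $\gamma$. In $G_Q$, near $V=0$, the threat powers of the splits are affine in $V$, while $d(N)$ is a piecewise linear function of the totals alone. At nearby points of differentiability, the Jacobian therefore restricts to $\gamma M_Q$ on $\mathcal D$. So whenever $\Lambda>1$, the condition fails in some game at every $\gamma\in(0,1)$.

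### A.4 Counting Fixed Points

We use the standard properties of the Brouwer degree: existence of a zero when the degree is nonzero, additivity, homotopy invariance, and the formula $\operatorname{sign}\det$ for invertible linear maps. The next lemma is the global degree computation of [3], and we include a proof for completeness.

**Lemma A.4** (Global degree). *In every game, $\mathrm{id}-\Phi$ has degree $1$ on all sufficiently large balls about $0$ in $\mathcal D$.*

*Proof.* We first show that $\mathrm{HS}_i(H)\ge\min U_i$. Let $i\notin J$. The coalition $J\cup\{i\}$ can combine an optimal strategy of $J$ with any action of $i$. Hence $d(J\cup\{i\})\ge d(J)+2\min U_i$, that is,
$$d(J\cup\{i\})+d(\bar J)\ge2\min U_i .$$
The map $J\cup\{i\}\mapsto\bar J$ is an involution on the coalitions containing $i$. It preserves their weights $c_{n,k}$, which sum to $1$. Averaging proves the claim.

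Now let $D=t\Phi(D)$ with $t\in[0,1]$, and put $\beta=-\min_{i,x}D_i(x)\ge0$. The claim gives
$$\beta\le\max_i\|R_i\|_\infty+2\|S^*\|_\infty/n+\gamma\beta .$$
Thus $\beta$ is bounded independently of $t$. So is $D$, because its coordinates sum to zero at each state. The homotopy $\mathrm{id}-t\Phi$ proves the lemma. ∎

*Proof of Theorem 3.1.* (i) A fixed point exists by Lemma A.4. Two fixed points differ by some $D\in\mathcal D$, and Lemma A.1 gives $D=\gamma M_QD$. If $D\ne0$, then $\gamma>0$ and $1/\gamma>\Lambda$ is an eigenvalue of $M_Q$. This contradicts Lemma A.2(a).

(ii) Choose a deterministic $Q$ and $D\ne0$ with $M_QD=\Lambda D$. All small multiples of $D$ are Coco-S values of $G_Q$.

(iii) Here $1<1/\gamma<\Lambda$. By Lemma A.2(b), some deterministic $Q$ has $\det(\mathrm{id}-\gamma M_Q)<0$. In $G_Q$, the map $\mathrm{id}-\Phi$ has degree $-1$ on a small open ball $B$ about $0$, and degree $1$ on a large one $B'$. It thus has degree $2$ on $B'\setminus\overline B$, and each of these two disjoint regions contains a zero.

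The map $\Phi$ is jointly continuous in $D$, the rewards and the transitions. Both degrees therefore persist under small perturbations of the game. ∎

## Appendix B. Few Players or Few States

### B.1 A Geometric Description of the Threshold

For $\omega\in[0,\infty)^{\mathcal S}$, define the zonotope
$$Z(\omega)=\Big\{\sum_Iw_It_Iu_I:\ 0\le t_I\le\omega_I\Big\}.$$
A *corner* is a point obtained with every $t_I\in\{0,\omega_I\}$. It need not be an extreme point. For a compact set $K$, let
$$\operatorname{wd}_I(K)=\max_{v,v'\in K}\langle u_I,v-v'\rangle .$$
Changing the representative of a split translates $Z(\omega)$ and its set of corners, and it preserves widths.

**Lemma B.1** (Width criterion).

*(a) Suppose that $\omega\ne0$, that $K\subseteq Z(\omega)$ is nonempty with at most $m$ points, and that $\operatorname{wd}_I(K)\ge\lambda\omega_I$ for all $I$. Then $\Lambda(n,m)\ge\lambda$.*

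*(b) If $\Lambda(n,m)>1$, such $\omega$ and $K$ exist for $\lambda=\Lambda(n,m)$, with $K$ consisting of corners.*

*Proof.* (a) We may assume $\lambda>1$. Choose $D$ mapping $X$ onto $K$, and write $D(x)=\sum_Iw_It_I(x)u_I$ with $0\le t_I(x)\le\omega_I$. Since some width is positive, $D$ is nonconstant.

Let $a_I=\min_y\langle u_I,D(y)\rangle$. By the width assumption, $a_I+\lambda t_I(x)$ is a convex combination of the numbers $\langle u_I,D(y)\rangle$. Take its coefficients as $Q_I(x,\cdot)$. Then $M_QD-\lambda D$ is constant, and (4) and Lemma A.2(a) apply.

(b) Write $\Lambda=\Lambda(n,m)$, and let $M_QD=\Lambda D$ with $D\ne0$. For each $I$, choose states $y_I^-$ and $y_I^+$ that minimize and maximize $\langle u_I,D(y)\rangle$. Replace each row of $Q_I$ by a distribution on these two states that gives the same average. This preserves $M_QD=\Lambda D$.

At $\lambda=\Lambda$, the left side of (5) is zero and all terms on the right are nonnegative. So $\Lambda$ is an eigenvalue for some deterministic $Q'$ in which each $Q'_I$ uses only the states $y_I^\pm$. Let $D'$ be an eigenvector. Let $a_I\le b_I$ be the two numbers $\langle u_I,D'(y_I^\pm)\rangle$, and put $\omega_I=b_I-a_I$.

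The points $\Lambda D'(x)-\sum_Iw_Ia_Iu_I$, for $x\in X$, are corners of $Z(\omega)$. They form a set with widths at least $\Lambda\omega_I$. Finally, $\omega\ne0$ because $D'$ is nonconstant. ∎

**Lemma B.2** (Monotonicity). *$\Lambda(n,m)$ is nondecreasing in both arguments.*

*Proof.* For $m$, this follows from Lemma B.1.

For $n$, add to a normal-form game a player with one action and zero payoff. The new threat powers are $d(I\cap N)$. Since $c_{n+1,k}+c_{n+1,k+1}=c_{n,k}$, the original players keep their HS values. The total is unchanged, so the new player receives $0$.

Adding such a player to a stochastic game therefore turns each Coco-S value $V$ into a Coco-S value $(V,0)$. Theorem 3.1 now gives $\gamma^*(n+1,m)\le\gamma^*(n,m)$. ∎

### B.2 Three Players

*Proof of Theorem 3.3.* Represent the three splits by singletons, so that $w_i=1$ and $\langle u_i,u_j\rangle=\delta_{ij}-1/3$. The corner with *label* $J\subseteq\{1,2,3\}$ is $\sum_{i\in J}\omega_iu_i$. Write $\lambda=(2+\mu)/3$.

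The corners given by a family of labels have $\operatorname{wd}_i\ge\lambda\omega_i$ exactly when the family contains $J,J'$ such that $\varepsilon=\mathbf 1_J-\mathbf 1_{J'}$ satisfies
$$(2+\mu)\,\omega_i\le2\varepsilon_i\omega_i-\sum_{j\ne i}\varepsilon_j\omega_j. \tag{6}$$
Let $\varphi=(1+\sqrt5)/2$. We must show that $3\Lambda(3,m)-2$ equals $1,\sqrt2,\varphi,2$ for $m\le3$, $m=4$, $m=5$, $m\ge6$, respectively.

**Lower bounds.** The following pairs $(J,J')$ give equality in (6). Each row uses exactly $m$ labels.

| $m$ | $\mu$ | $\omega$ | $i=1$ | $i=2$ | $i=3$ |
|---|---|---|---|---|---|
| 4 | $\sqrt2$ | $(\sqrt2,1,1)$ | $\{1\},\{2,3\}$ | $\{2\},\{1\}$ | $\{3\},\{1\}$ |
| 5 | $\varphi$ | $(\varphi,\varphi,1)$ | $\{1\},\{2,3\}$ | $\{2\},\{1,3\}$ | $\{3\},\{1\}$ |
| 6 | $2$ | $(1,1,1)$ | $\{1\},\{2,3\}$ | $\{2\},\{1,3\}$ | $\{3\},\{1,2\}$ |

Lemma B.1(a), together with $\Lambda\ge1$, gives all the lower bounds.

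**Upper bounds.** Suppose $\mu=3\Lambda(3,m)-2>1$. By Lemma B.1(b), some family of at most $m$ labels satisfies (6) for each $i$. By symmetry and scaling, assume $\omega=(1,p,q)$ with $1\ge p\ge q\ge0$. Call a label *separating* if it contains exactly one of $1$ and $2$. There are four separating labels.

*The condition for $i=1$.* The right side of (6) must exceed $3$, which forces $\varepsilon=(1,-1,-1)$. Thus the labels $\{1\}$ and $\{2,3\}$ are present, and
$$1<\mu\le p+q. \tag{7}$$

*The condition for $i=2$.* By (7), $(2+\mu)p>2p+q>1+q$, so $\varepsilon_2=1$. Then
$$p<\mu p\le-\varepsilon_1-q\varepsilon_3 .$$
Since $q\le p$, we get $\varepsilon_1=-1$. Since $1-q<p$, we get $\varepsilon_3\ne1$. This pair therefore consists of separating labels and is not the pair used for $i=1$. So at least three separating labels are present. If $\mu p>1$, then $\varepsilon_3=-1$, the pair is $\{2\},\{1,3\}$, and all four are present.

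*The condition for $i=3$.* Here (6) implies
$$\mu q\le-\varepsilon_1-p\varepsilon_2 .$$
If both labels were separating, we would have $\varepsilon_2=-\varepsilon_1$, and the right side would be at most $1-p<q$. So a nonseparating label is present. If $\mu q>1$, then $\varepsilon_1=\varepsilon_2=-1$, and two nonseparating labels are present.

It follows that $m\ge4$, which settles the case $m\le3$. If $m=4$, then $\mu q\le\mu p\le1$, so (7) gives $\mu^2\le2$. If $m=5$, then $\mu q\le1$, since otherwise also $\mu p>1$ and six labels are present. Then (7) gives $\mu\le1+1/\mu$, that is, $\mu\le\varphi$. For every $m$, (7) gives $\mu\le2$. ∎

### B.3 The Classification

*Proof of Theorem 3.2.* By Theorem 3.1, we must decide when $\Lambda(n,m)=1$.

**Two players or one state.** For $n=2$ there is one split, and $M_Q$ is represented by a stochastic matrix. For $m=1$, $M_Q$ is the identity. In both cases $\Lambda=1$.

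**Two states.** Let $X=\{1,2\}$, and suppose $M_QD=\lambda D$ with $D\ne0$ and $\lambda>1$. Then $v=D(1)-D(2)\ne0$. Put $q_I=Q_I(1,1)-Q_I(2,1)\in[-1,1]$. Subtracting the equations at the two states gives
$$\lambda v=\sum_Iw_Iq_I\langle u_I,v\rangle u_I .$$
Taking the inner product with $v$ and using (3) gives $\lambda|v|^2\le|v|^2$, a contradiction.

**Three players.** Theorem 3.3 shows that $\Lambda(3,m)=1$ exactly when $m\le3$.

**At least four players and three states.** By Lemma B.2, it suffices to show that $\Lambda(4,3)>1$. Represent the splits by the four singletons, each of weight $2/3$, and by $\{1,2\},\{1,3\},\{1,4\}$, each of weight $1/3$. Write $[a,b]=(a,-a,b,-b)$. Its inner products with the seven vectors $u_I$, in this order, are
$$a,\quad -a,\quad b,\quad -b,\quad 0,\quad a+b,\quad a-b .$$
Also $u_{\{1\}}-u_{\{2\}}=[1,0]$, $u_{\{3\}}-u_{\{4\}}=[0,1]$, $u_{\{1,3\}}=\frac12[1,1]$ and $u_{\{1,4\}}=\frac12[1,-1]$.

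Let $D$ take the values $[0,0]$, $[3,2]$ and $[2,-1]$. If $Q_{\{1\}}=Q_{\{2\}}$ and $Q_{\{3\}}=Q_{\{4\}}$, then
$$6[M_QD](x)=[\,4\alpha+\sigma+\tau,\ 4\beta+\sigma-\tau\,].$$
Here $\alpha,\beta,\sigma,\tau$ are the averages of $a,b,a+b,a-b$ under the corresponding rows. At each state they can be chosen freely in $[0,3]$, $[-1,2]$, $[0,5]$ and $[0,3]$, respectively. Choose them as follows.

| $D(x)$ | $\alpha$ | $\beta$ | $\sigma$ | $\tau$ | $6[M_QD](x)$ |
|---|---|---|---|---|---|
| $[0,0]$ | $0$ | $-5/24$ | $0$ | $0$ | $[0,-5/6]$ |
| $[3,2]$ | $3$ | $2$ | $5$ | $3/2$ | $[37/2,\,23/2]$ |
| $[2,-1]$ | $7/3$ | $-1$ | $0$ | $3$ | $[37/3,\,-7]$ |

Then $M_QD=\frac{37}{36}D-\frac5{36}[0,1]$. By (4) and Lemma A.2(a), $\Lambda(4,3)\ge37/36$. ∎

## Appendix C. Many Players and Many States

Each norm on $\mathbb R^n_0$ is extended to $\mathcal D$ by taking the maximum over states.

### C.1 A Norm Adapted to the Players

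**Lemma C.1.** *There is a norm on $\mathbb R^n_0$ for which every $M_Q$ has operator norm at most $\lambda_n$. Moreover, $\Lambda(n,m)\ge\lambda_n$ for $m\ge2^n-2$.*

*Proof.* Let $g$ be a positive Perron eigenvector of $C_n$. Rows $j$ and $n-j$ of $C_n$ are equal, so $g_j=g_{n-j}$. Put $h_I=|u_I|\,g_{|I|}$, so that $h_I=h_{\bar I}>0$.

For $|I|=j$, the variable $\langle u_I,u_{I_k}\rangle$ has the law of $Y_{jk}-jk/n$. Using both parts of (2), we get
$$
\begin{aligned}
\sum_{J\in\mathcal S}w_J|\langle u_I,u_J\rangle|\,h_J
&=\sum_{k=1}^{n-1}\frac n{k(n-k)}\;C_n(j,k)\sqrt{\frac{k(n-k)}{n(n-1)}}\,|u_I|\;\sqrt{\frac{k(n-k)}n}\,g_k\\
&=\frac{|u_I|}{\sqrt{n-1}}\sum_kC_n(j,k)\,g_k=\lambda_nh_I .
\end{aligned}\tag{8}
$$

Define $\|v\|=\max_I|\langle u_I,v\rangle|/h_I$, which is a norm by (3). If $\|D\|\le1$, then $[M_QD](x)=\sum_Jw_Jt_Ju_J$ with $|t_J|\le h_J$. By (8), this vector has norm at most $\lambda_n$.

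Equation (8) also says that $\operatorname{wd}_I(Z(h))=\lambda_nh_I$. For each split, choose two points of $Z(h)$ that attain this width. This gives at most $2|\mathcal S|=2^n-2$ points, and Lemma B.1(a) applies. ∎

### C.2 A Bound Independent of the Number of Players

**Lemma C.2.** *For the Euclidean norm on $\mathbb R^n_0$, every $M_Q$ has operator norm at most $\pi\sqrt{2\ln(2em)}$.*

*Proof.* **Step 1: a tail bound.** Fix $k$ and put $p=k/n$. Let $v\in\mathbb R^n$ have nonnegative coordinates. Expand the product $\prod_i\big(1+(e^{v_i}-1)\mathbf 1_{I_k}(i)\big)$ and use $\Pr(J\subseteq I_k)\le p^{|J|}$. This gives
$$\mathbb Ee^{\langle u_{I_k},v\rangle}\le\prod_ie^{-pv_i}(1-p+pe^{v_i})\le e^{|v|^2/8}.$$
The last step is Hoeffding's lemma [5], in the form $1-p+pe^t\le e^{pt+t^2/8}$. Passing to complements gives the same bound for nonpositive $v$.

For general $v$, split it into its positive and negative parts and apply Cauchy–Schwarz. This gives $\mathbb Ee^{\langle u_{I_k},v\rangle}\le e^{|v|^2/4}$. By the exponential Markov inequality,
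$$\Pr\big(\langle u_{I_k},v\rangle^2>r\big)\le2e^{-r}\qquad(|v|\le1,\ r\ge0).$$

**Step 2: summing over coalition sizes.** Let $|D(y)|\le1$ for all $y$, and put $f(I)=\max_y|\langle u_I,D(y)\rangle|$. By Step 1 and a union bound,
$$\mathbb Ef(I_k)^2\le\int_0^\infty\min\{1,2me^{-r}\}\,dr=\ln(2em).$$
For a unit vector $\nu\in\mathbb R^n_0$, apply (2), with Cauchy–Schwarz for each $k$ separately:
$$\langle\nu,[M_QD](x)\rangle\le\sum_Iw_I|\langle u_I,\nu\rangle|f(I)
\le\sqrt{\frac{n\ln(2em)}{n-1}}\ \sum_{k=1}^{n-1}\frac1{\sqrt{k(n-k)}} .$$
By convexity, the $k$th term of the last sum is at most the integral of $(t(n-t))^{-1/2}$ over $[k-\frac12,k+\frac12]$. The sum is thus at most $\int_0^n(t(n-t))^{-1/2}dt=\pi$. Since $n/(n-1)\le2$, the lemma follows. ∎

### C.3 Evaluating the Constants

*Proof of Theorem 3.4.* (i) Lemma C.1 gives $\Lambda(n,m)\le\lambda_n$, with equality for $m\ge2^n-2$. The entries of $C_n$ lie in $(0,1]$, so $\lambda_n\le\sqrt{n-1}$.

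(ii) All four entries of $C_3$ equal $2\sqrt2/3$, so $\lambda_3=4/3$. Next,
$$C_4=\begin{pmatrix}\sqrt3/2&1&\sqrt3/2\\1&1/\sqrt3&1\\\sqrt3/2&1&\sqrt3/2\end{pmatrix}.$$
The nonzero eigenvalues of $C_4/\sqrt3$ solve $3\lambda^2-4\lambda-1=0$. Hence $\lambda_4=(2+\sqrt7)/3=1/(\sqrt7-2)$.

For the asymptotics, fix $\eta\in(0,1/2)$. By the classical central limit theorem for the hypergeometric law, the standardized $Y_{jk}$ converges to a standard normal variable along every sequence with $n\to\infty$ and $j/n,k/n\in[\eta,1-\eta]$. The second moments equal $1$, so the first absolute moments converge too. Thus $C_n(j,k)\to\sqrt{2/\pi}$ uniformly in this range.

At most $4\eta n^2$ entries lie outside the range, and all entries lie in $(0,1]$. Since $\eta$ is arbitrary, $C_n$ is within $o(n)$ in Frobenius norm of the matrix with all entries $\sqrt{2/\pi}$. Both matrices are symmetric, so their largest eigenvalues differ by $o(n)$. Therefore $\lambda_n\sim\sqrt{2n/\pi}$.

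(iii) Part (i) and Lemma C.2 give
$$\Lambda(n,m)\le\min\big\{\sqrt{n-1},\ \pi\sqrt{2\ln(2em)}\big\}.$$
For the other direction, let $k=\min\{n,\lfloor\log_2(m+2)\rfloor\}\ge2$. Lemma B.2 and part (i) give
$$\Lambda(n,m)\ge\Lambda(k,2^k-2)=\lambda_k .$$
By part (ii) and the positivity of each $\lambda_k$, we have $\inf_{k\ge2}\lambda_k/\sqrt k>0$. Both bounds thus have order $\sqrt{\min\{n,\ln m\}}$, and taking reciprocals completes the proof. ∎
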